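# A Histogram-Feedback Sampler for Markov Random Image Fields before Its Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suwa and Sugimoto modified the Metropolis algorithm so that its proposals favor gray-levels that fall short of a target histogram. The stationary distribution is unchanged, so any control of the histogram is transient. We analyze this transient for finite-range, translation-invariant Gibbs fields on a torus of $N$ pixels, at any temperature. We assume random site selection, positive target frequencies, gain $\kappa N$ and times $t=e^{o(N)}$. Started from the Gibbs distribution conditioned on the target histogram, the sampler is on target at $t^{\alpha+o(1)}$ of its first $t$ steps. We give $\alpha$ in closed form. It is positive exactly when $\kappa>\frac12\sum_b|h_b|$, where $h$ is the centered single-site field that fits the target. In that case, after $N^{1/\alpha+\varepsilon}$ steps the output is a fresh sample of the model tilted by $h$, up to relative entropy $o(N)$. For two gray-levels the exponent $1/\alpha$ is sharp, and below the threshold the image freezes.

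## 1 Introduction

This paper concerns the relaxation-type sampler of Suwa and Sugimoto [1] for Markov random fields (MRF).

With strong potentials, a realization of a MRF tends to be dominated by a few gray-levels. The sampler of [1] opposes this by feeding the current histogram back into the proposals. Its authors proved that it converges to the original Gibbs distribution, and they observed that it keeps the histogram of the original image.

These findings must refer to different time scales, since at stationarity the output has the same law as that of the Metropolis algorithm. We therefore ask: *before it converges, how often does the sampler meet the target histogram, and from which distribution does it draw?*

We find that the histogram is held by rejections, and that the chain slows down as a power of time. We compute the power and the gain at which it vanishes. Above that gain, the sampler behaves as if its single-site potentials had been refitted to the target, although it estimates nothing.

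We know of no analysis of this sampler other than [1]. Related rigorous work treats dynamics that conserve the histogram, such as the exchange algorithm [2]. Kuchukova et al. [3] found its fast and slow regimes for the Ising model on bounded-degree graphs. Abbaszadeh Minab et al. [4] sampled the hard-core model at a prescribed subcritical density without knowing the fugacity. These works reach total variation accuracy in restricted parameter ranges. Our accuracy is weaker, but it holds at every temperature, and the distribution reached need not be the stationary one. Feedback without a Metropolis correction was studied experimentally in [5]. The slowdown resembles aging in Bouchaud's trap model [6], which Gayrard [7] established for Metropolis dynamics of the random energy model. Here there is no disorder, and the feedback itself creates the traps.

## 2 Gibbs Image Model with a Target Histogram

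Let $S=(\mathbb Z/L\mathbb Z)^2$ and $N=L^2$. An image is an element $x$ of $\{1,\dots,K\}^S$, where $K\ge2$. The Gibbs distribution is $p(x)\propto e^{-U(x)}$. The energy $U$ is a sum of real, translation-invariant clique potentials of finite range $r_0$, which do not depend on $L$. Let $\Delta$ bound the change of $U$ when one pixel is changed. We write $x^{s,c}$ for $x$ with the value at $s$ replaced by $c$, and $|\cdot|$ for the maximum norm of a vector.

Let $n_b(x)$ be the number of pixels of level $b$. We fix target histograms $m$ such that $m/N\to\rho$ as $N\to\infty$, with all $\rho_b>0$. Put

$$d(x)=m-n(x),\qquad \Omega_0=\{x:d(x)=0\},\qquad \nu=p(\,\cdot\mid\Omega_0).$$

If the original image comes from the model, with arbitrary single-site potentials added, then $\nu$ is its law given that its histogram is $m$.

We use two standard facts [8], [9]. See [10] for their role in texture modeling.

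The first is the equivalence of ensembles. There is a continuous concave function $\sigma$ on the probability simplex such that, uniformly in the histogram $n$,

$$\frac1N\log\sum_{x:\,n(x)=n}e^{-U(x)}-\sigma(n/N)\to0 .$$

Hence there is $h\in\mathbb R^K$ with $\sum_bh_b=0$ such that $\rho$ maximizes $\sigma(\rho')+h\cdot\rho'$. Lemma 2 below implies that $h$ is unique. The *tilted model* is

$$p_h(x)\propto\exp\{-U(x)+h\cdot n(x)\}.$$

There are only polynomially many histograms. So for each $\delta>0$ there is $\eta>0$ such that, for large $N$,

$$p_h(n(x)=n)\ge e^{-\delta N}\qquad\text{whenever }|n/N-\rho|\le\eta. \tag{1}$$

The second fact is the variational principle, in the following form. We have $h=0$ if and only if $\rho$ is the one-site marginal of a translation-invariant Gibbs measure on $\mathbb Z^2$ for the original potential. Also, if the relative entropy $H(\mu_N|p_h)$ is $o(N)$, then every local limit of a uniformly random translate of $\mu_N$ is a Gibbs measure for the tilted potential.

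## 3 Sampling with Histogram Feedback

One step from $x$ chooses a site $s$ uniformly. It proposes the level $c$, possibly equal to $x_s$, with probability

$$g(c)=\frac{\exp\{\kappa\, d_c(x^{s,c})\}}{\sum_{c'}\exp\{\kappa\, d_{c'}(x^{s,c'})\}},$$

and it accepts with probability

$$\min\left[1,\ \frac{p(x^{s,c})\,g(x_s)}{p(x)\,g(c)}\right].$$

This is the sampler (3)–(5) of [1], with the exponential functions chosen there and the constant gain $a=\kappa N$. We take the normalizing constant to be the sum over the $K$ levels at the chosen site. The chain $X(t)$ is reversible for $p$, and we denote its transition matrix by $P$.

### 3.1 The Exponent and the Sampled Distribution

Number the levels so that $h_1\ge\dots\ge h_K$, and put

$$F_r=h_1+\dots+h_r,\qquad B_r=\sum_{b\le r}(h_b-h_r),\qquad \kappa_c=\max_rF_r=\frac12\sum_b|h_b| .$$

The sequence $B_r$ is nondecreasing and $B_1=0$. For $\kappa>0$ let $J=\max\{r:B_r<\kappa\}$, and define

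$$\boxed{\ \alpha=\Big(1-\frac{F_J}{\kappa}\Big)_+\ \prod_{r=2}^{J}\Big(1-\frac{B_r}{r\kappa}\Big).\ } \tag{2}$$

The numbers $\lambda_j=(F_j-\kappa)/j$ satisfy

$$\lambda_r-\lambda_{r-1}=\frac{\kappa-B_r}{r(r-1)}, \tag{3}$$

so they are largest at $j=J$. It follows that $\alpha>0$ if and only if $\kappa>\kappa_c$. For $K=2$ we get $\alpha=(1-\kappa_c/\kappa)_+$.

Throughout the paper, $\kappa>0$ is fixed, $N\to\infty$, and $t=t_N$ satisfies

$$t\to\infty,\qquad \log t=o(N).$$

Let $R(t)$ be the number of times $0\le\tau\le t$ at which $X(\tau)\in\Omega_0$.

**Theorem 1.** *Let $X(0)$ have law $\nu$.*

*(a) With probability tending to one, $|d(X(\tau))|\le(2K/\kappa)\log t$ for all $\tau\le t$.*

*(b) $\log R(t)/\log t\to\alpha$ in probability.*

*(c) If $\kappa<\kappa_c$, then $\mathrm E\,R(t)$ is bounded. The same holds for every gain $a\in[0,\kappa N]$ that is constant in time.*

Part (c) explains the scaling of the gain. Unless $h=0$, a gain of order $N$ is necessary if the sampler is to keep returning to the target.

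The next theorem identifies what is sampled.

**Theorem 2.** *Fix $\varepsilon>0$.*

*(a) If $\kappa>\kappa_c$ and $t\ge N^{1/\alpha+\varepsilon}$, then*
$$\sum_x\nu(x)\,H\big(P^t(x,\cdot)\,\big|\,p_h\big)=o(N).$$

*(b) There is $\kappa_0$, depending only on $K$, $\rho$ and the potential, such that for $\kappa\ge\kappa_0$ and $t\ge N^{K+2}$,*
$$\max_{x\in\Omega_0}H\big(P^t(x,\cdot)\,\big|\,p_h\big)=o(N).$$

*(c) Let $K=2$ and let $X(0)$ have law $\nu$. Suppose that $\kappa<\kappa_c$, or that $\kappa>\kappa_c$ and $t\le N^{1/\alpha-\varepsilon}$. Then, with probability tending to one, only $o(N)$ pixels are changed up to time $t$.*

The sum in (a) bounds the mutual information between $X(0)$ and $X(t)$. In this sense the output is a fresh texture.

The proofs of both theorems are given in the APPENDIX.

## 4 Examples

We first take the isotropic version of the multilevel logistic model used in [1]. Each nearest-neighbor pair contributes $-\gamma$ to $U$ if its levels agree, and $\gamma$ otherwise. Assume $2\gamma>\log(1+\sqrt K)$. Coquille et al. [11] proved that every Gibbs measure on $\mathbb Z^2$ is then a mixture of $K$ ordered phases $\mu^1,\dots,\mu^K$. In $\mu^b$, each level other than $b$ has the same frequency $\epsilon_\gamma<1/K$, and $\epsilon_\gamma\to0$ as $\gamma\to\infty$.

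**Corollary 1.** *For this model, suppose $\min_b\rho_b\ge\epsilon_\gamma$. Then $\alpha=1$ for every $\kappa>0$. In the setting of Theorem 2(b), the law of $X(t)$ in a window of fixed size and uniformly random position converges to its law under*

$$\sum_b\frac{\rho_b-\epsilon_\gamma}{1-K\epsilon_\gamma}\,\mu^b .$$

Indeed, this mixture is the only Gibbs measure with marginal $\rho$. The variational principle gives $h=0$, and together with Theorem 2(b) and Lemma 1 it identifies the limit.

Thus the sampler holds the global histogram, but a typical window shows a single ordered phase. The phase transition is still present locally.

To illustrate $h\ne0$, we take $U=0$ and the frequencies of IMAGE-1 in [1], namely $\rho=(0.317,0.267,0.206,0.147,0.063)$. Then $h$ is the centered vector $(\log\rho_b)$, and $\kappa_c\approx1.189$. The values in TABLE 1 are computed from (2), not simulated.

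TABLE 1 Exponent as a Function of the Gain

| $\kappa$ | 1 | 1.5 | 2 | 4 | 10 |
|---|---|---|---|---|---|
| $J$ | 3 | 3 | 4 | 4 | 5 |
| $\alpha$ | 0 | 0.165 | 0.327 | 0.614 | 0.833 |

## 5 Conclusions

Started from $\nu$ with gain $\kappa N$, the sampler keeps the histogram within $O(\log t)$ pixels for all subexponential times. It meets the target at the rate given by (2). Above $\kappa_c$ it synthesizes the tilted model, up to relative entropy $o(N)$, in polynomial time.

For $K\ge3$ we have proved $N^{1/\alpha+o(1)}$ only as an upper bound on the synthesis time, and we have not optimized $\kappa_0$. Raster scanning and time-varying gains are not covered. Our results are asymptotic, so they do not give a numerical account of the experiment in [1].

## APPENDIX

We first establish four lemmas. Constants $C$ may change from line to line, and they never depend on $N$ or $t$.

Let $\pi=p/p(\Omega_0)$, so that $\pi=\nu$ on $\Omega_0$. For a start in $\Omega_0$, let $0=T_0<T_1<\cdots$ be the times at which the chain is in $\Omega_0$. The chain $X(T_i)$ is reversible for $\nu$, and we denote its transition matrix by $Q$. Kac's formula [12] states that

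$$\mathrm E_\nu\,\#\{0\le\tau<T_1:X(\tau)=y\}=\pi(y). \tag{A1}$$

We put $\mathcal E_P(f)=\frac12\sum_{x,y}\pi(x)P(x,y)(f(x)-f(y))^2$, and we define $\mathcal E_Q$ in the same way from $\nu$ and $Q$.

**Definition 1.** Let $e_b$ be the unit vectors of $\mathbb Z^K$. A *step* goes from $z$ to $z'=z+e_b-e_c$, where $b\neq c$. With $v=z+e_b$, its *cost* is

$$D(z,z')=\max_iv_i-\min(v_b,v_c)\ge0 .$$

Changing a pixel from $b$ to $c$ moves $d$ by this step. For that move $g(i)\propto e^{\kappa v_i}$, and

$$NP(x,x^{s,c})=\min\{g(c),\ g(b)\,p(x^{s,c})/p(x)\}. \tag{A2}$$

Therefore

$$K^{-1}e^{-\Delta}e^{-\kappa D(z,z')}\le NP(x,x^{s,c})\le e^{\Delta}e^{-\kappa D(z,z')}. \tag{A3}$$

Let $W$ be the set of $z\in\mathbb Z^K$ with sum zero and $|z|\le(2K/\kappa)\log t$. It has $t^{o(1)}$ elements.

**Lemma 1.** *From any start in $\Omega_0$, the probability that $d$ leaves $W$ by time $t$ is at most $Ke^\Delta/t$.*

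*Proof.* Let $k=-\min_bd_b$, so that $|d|\le(K-1)k$. A step that raises $k$ to $k+1$ has $v_c=-k$ and $\max_iv_i\ge1$, so its cost is at least $k+1$. By (A3), at any given time $k$ passes above $(2/\kappa)\log t$ with probability at most $Ke^\Delta t^{-2}$. ∎

The following statistic is that of Widom's insertion method [13].

**Definition 2.** For $b\ne c$ put

$$w_{bc}(x)=\frac1N\sum_{s:\,x_s=c}\frac{p(x^{s,b})}{p(x)} .$$

An image is *$\delta$-good* if $|\log(w_{bc}(x)/\rho_b)-(h_c-h_b)|\le\delta$ for all $b\ne c$.

Changing one pixel changes $w_{bc}$ by $O(1/N)$. Hence a $\delta$-good image is still $2\delta$-good after $o(N)$ changes.

**Lemma 2.** *For each $\delta>0$ there is $\eta>0$ such that, for large $N$ and all values $z$ of $d$ with $|z|\le\eta N$,*

$$p(x\text{ is not }\delta\text{-good}\mid d(x)=z)\le e^{-\eta N}.$$

*Moreover, $\pi(d=z)=e^{h\cdot z}\,t^{o(1)}$ uniformly in $z\in W$.*

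*Proof.* Put

$$\chi_s=\mathbf 1\{x_s=c\}\frac{p_h(x^{s,b})}{p_h(x)}-\mathbf 1\{x_s=b\}.$$

This variable is bounded, and under $p_h$ it has mean zero given all pixels other than $s$. Divide $S$ into a bounded number of classes, each consisting of sites at mutual distance greater than $r_0$. Given the pixels outside a class, the $\chi_s$ in that class are independent and centered. By Hoeffding's inequality,

$$\frac1N\sum_s\chi_s=e^{h_b-h_c}w_{bc}(x)-\frac{n_b(x)}N$$

exceeds any fixed positive number in absolute value with exponentially small $p_h$-probability. By (1), the probability is still exponentially small after conditioning on $d=z$, provided $\eta$ is small. Given $d=z$, the measures $p_h$ and $p$ coincide. This proves the first claim.

For $z'=z+e_b-e_c$, counting pairs of an image and a site gives

$$\sum_{y:\,d(y)=z'}p(y)\,Nw_{bc}(y)=(m_b-z_b)\,p(d=z).$$

Since $w_{bc}$ is bounded, the first claim yields $p(d=z')/p(d=z)=e^{h_b-h_c+o(1)}$, uniformly on $W$. Every $z\in W$ is reached from $0$ by $O(\log t)$ steps within $W$, and the second claim follows. ∎

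The exponent (2) comes from the next, deterministic, lemma.

**Definition 3.** A path of steps $0=z_0,z_1,\dots,z_\ell$ is *$\beta$-admissible* if

$$\kappa D(z_i,z_{i+1})\le\beta+h\cdot z_i\qquad\text{for all }i<\ell.$$

**Lemma 3.** *Let $\kappa>\kappa_c$. There is $C$ such that, for all $\beta\ge0$:*

*(i) every $\beta$-admissible path satisfies $\beta+h\cdot z_\ell\le\beta/\alpha+C$;*

*(ii) some $(\beta+C)$-admissible path of length at most $C(\beta+1)$ satisfies $\beta+h\cdot z_\ell\ge\beta/\alpha-C$.*

*Proof.* Put $\bar h_r=F_r/r$ and $j_r=\min(r-1,J)$. By (3), $j_r$ maximizes $\lambda_j$ over $j<r$. We have $\lambda_j<0\le\bar h_r\le\bar h_{r-1}$. For $2\le r\le K$ define

$$\Phi_r=\frac{\bar h_{r-1}-\lambda_{j_r}}{\bar h_r-\lambda_{j_r}}\ge1 .$$

For $r\le J$ we get $1/\Phi_r=1-B_r/(r\kappa)$, because $\bar h_{r-1}-\lambda_{r-1}=\kappa/(r-1)$ and $(r-1)(\bar h_{r-1}-\bar h_r)=B_r/r$. The product of $1/\Phi_r$ over $r>J$ telescopes to $-\lambda_J/(\bar h_J-\lambda_J)=1-F_J/\kappa$. Hence

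$$\Phi_2\cdots\Phi_K=1/\alpha. \tag{A4}$$

Let $\Pi_r$ replace the first $r$ coordinates of a vector by their mean. For $1\le j<r$ put

$$u_{r,j}=e_1+\dots+e_j-\frac jr(e_1+\dots+e_r).$$

Then

$$\kappa-h\cdot u_{r,j}=j(\bar h_r-\lambda_j),\qquad h\cdot\Pi_{r-1}u_{r,j}=j(\bar h_{r-1}-\bar h_r). \tag{A5}$$

(i) Sort the coordinates of each point of the path in decreasing order. This does not decrease its product with $h$. A step raises one coordinate to the value $v_b$ and lowers one from the value $v_c$. After sorting, it becomes either a step of the same cost or a repetition, which we delete. So we may assume that all points are sorted.

Let $z$ be the endpoint, and fix $r\ge2$. Let $y$ be the point just after the last step involving a coordinate of index at least $r$. If there is no such step, let $y=0$. The cost of that step is at least $y_1-y_r-1$. In both cases, with $C_1=\kappa+h_1-h_K$,

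$$\kappa(y_1-y_r)\le\beta+C_1+h\cdot y. \tag{A6}$$

The vectors $y$ and $z$ agree in coordinates $r,\dots,K$ and have the same sum. Therefore $\Pi_{r-1}y=\Pi_{r-1}z$, and

$$y=\Pi_rz+\sum_{j<r}\xi_ju_{r,j},\qquad \xi_j=y_j-y_{j+1}\ge0 .$$

Put $\beta_r=\beta+C_1+h\cdot\Pi_rz$. By (A5), the inequality (A6) reads $\sum_jj\xi_j(\bar h_r-\lambda_j)\le\beta_r$. Thus

$$\beta_{r-1}-\beta_r=(\bar h_{r-1}-\bar h_r)\sum_jj\xi_j\le(\Phi_r-1)\beta_r .$$

Since $\beta_K=\beta+C_1$ and $\beta_1=\beta+C_1+h\cdot z$, (A4) proves (i).

(ii) We first construct a polygonal line, starting at $q_K=0$. For $r=K,\dots,2$ put

$$y^{(r)}=q_r+\frac{\beta+h\cdot q_r}{\kappa-h\cdot u_{r,j_r}}\,u_{r,j_r},\qquad q_{r-1}=\Pi_{r-1}y^{(r)} .$$

By (A5), $\beta+h\cdot q_{r-1}=\Phi_r(\beta+h\cdot q_r)\ge0$. Hence $\beta+h\cdot q_1=\beta/\alpha$. By induction, the first $r$ coordinates of $q_r$ are equal, and the others are no larger.

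On the segment $[q_r,y^{(r)}]$ call the first $r$ coordinates active. On $[y^{(r)},q_{r-1}]$ call the first $r-1$ active. On each segment only active coordinates change, and the largest coordinate is active. The function

$$\kappa\Big(\max_{i\text{ active}}z_i-\min_{i\text{ active}}z_i\Big)-h\cdot z$$

is convex. By construction it is at most $\beta$ at both ends of each segment, hence on the whole segment.

There are fewer than $2K$ segments, each of length at most $C\beta$. We follow each within bounded distance by steps between its active coordinates. This gives the required path. ∎

The last lemma shows that $O(N)$ returns smooth out any initial image. Its proof combines an entropy argument in the tradition of Holley [14] and Georgii [9] with the spectral profile method [15].

**Lemma 4.** *For each $\delta>0$ there is $C$ such that, for large $N$, all $x,y\in\Omega_0$ and all $i\ge CN$,*

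$$Q^i(x,y)\le3e^{\delta N}\nu(y).$$

*Proof.* Norms are taken in $L^2(\nu)$. Let $\nabla_{ss'}f(x)$ be the change of $f$ when the pixels at $s$ and $s'$ are exchanged. Starting in $\Omega_0$, a nontrivial exchange is achieved by two steps of cost 1. So (A3) gives

$$\sum_{s,s'}\|\nabla_{ss'}f\|^2\le CN^2\mathcal E_Q(f). \tag{A7}$$

We claim that, for $\|f\|=1$ and $\mu=f^2\nu$,

$$H(\mu|\nu)\le H(\mu|p_h)\le\delta N/2+CN\mathcal E_Q(f). \tag{A8}$$

The first inequality holds because $\nu\ge p_h$ on $\Omega_0$.

For the second, let $e^{-C_0}$ be a lower bound on the one-site conditional probabilities of $p_h$. Place in $S$ a grid of squares of side $L_0$, separated by corridors of width $r_0$. Discard fewer than $M_0$ squares so that their number is a multiple of $M_0\ge2$. The set $\Gamma$ of uncovered sites has $|\Gamma|\le(2r_0/L_0+o(1))N$. Divide the squares uniformly at random into groups of $M_0$, and write $A$ for the union of a group.

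Given $x_\Gamma$, the squares are independent under $p_h$. The chain rule and the tensorization of entropy give

$$H(\mu|p_h)\le C_0|\Gamma|+\sum_A\mathrm E_\mu\, H\big(\mu(\cdot|x_{A^c})\,\big|\,p_h(\cdot|x_{A^c})\big).$$

On $\Omega_0$, the pixels outside $A$ determine the histogram $n(x_A)$. The measure $\nu(\cdot|x_{A^c})$ is $p_h(\cdot|x_{A^c})$ conditioned on this histogram. Hence the term belonging to $A$ equals

$$\mathrm E_\mu\, H\big(\mu(\cdot|x_{A^c})\,\big|\,\nu(\cdot|x_{A^c})\big)+\mathrm E_\mu\big[-\log p_h\big(n(x_A)\,\big|\,x_{A^c}\big)\big]. \tag{A9}$$

Consider the first term of (A9). All atoms of $\nu(\cdot|x_{A^c})$ have mass at least $e^{-C_0|A|}$. They are connected by exchanges between different squares of $A$, since these exchanges generate all permutations of $A$. The logarithmic Sobolev inequality on a finite connected state space [16] bounds the term by

$$C(L_0,M_0)\sum_{s,s'}\|\nabla_{ss'}f\|^2,$$

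where $s,s'$ run over sites in different squares of $A$. Two given squares fall in the same group with probability $O(1/N)$. By (A7), the sum of the first terms, averaged over groupings, is at most $CN\mathcal E_Q(f)$.

Consider the second term. The conditional law of a square is within a factor $e^{CL_0}$ of the tilted model on the torus of side $L_0$. By (1), there is $\eta>0$ with the following property for all large $L_0$: any histogram of a square with frequencies within $3\eta$ of $\rho$ has conditional probability at least $e^{-\delta L_0^2/8}$.

Fix $x\in\Omega_0$. The vector $n(x_A)/|A|$ is an average of $M_0$ vectors sampled without replacement. For large $L_0$ and $N$, its mean is within $\eta$ of $\rho$. By Chebyshev's inequality, it is within $2\eta$ of $\rho$ except with probability at most $K/(\eta^2M_0)$.

When it is within $2\eta$, split $n(x_A)$ into $M_0$ histograms of total $L_0^2$, each within 1 of $n(x_A)/M_0$. This can be done by sorting the pixels by level and dealing them out cyclically. Independence of the squares then bounds the negative logarithm in (A9) by $\delta|A|/8$. In the exceptional case it is at most $C_0|A|$. So the averaged sum of the second terms is at most

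$$\big(\delta/8+C_0K/(\eta^2M_0)\big)N.$$

Taking $L_0$ and $M_0$ large proves (A8).

Suppose the support of $f$ has $\nu$-measure at most $e^{-\delta N}$. Then, after normalization, $H(\mu|\nu)\ge\delta N$. So (A8) gives $\mathcal E_Q(f)\ge\epsilon\|f\|^2$, with $\epsilon\in(0,1)$ independent of $N$.

Now let $f$ be a probability density and let $\theta=e^{\delta N}$. Applying the last bound to $(f-\theta)_+$ gives

$$\mathcal E_Q(f)\ge\epsilon\|(f-\theta)_+\|^2\ge\epsilon(\|f\|^2-2\theta).$$

On $\Omega_0$ the current level is proposed with probability at least $1/K$. Thus $Q(x,x)\ge1/K$, which implies $\|f\|^2-\|Qf\|^2\ge(2/K)\mathcal E_Q(f)$. Therefore

$$\|Qf\|^2-2\theta\le(1-2\epsilon/K)(\|f\|^2-2\theta).$$

The density $f_x=\mathbf 1_x/\nu(x)$ has $\|f_x\|^2\le e^{C_0N}$. So there is $i=O(N)$ with $\|Q^if_x\|^2\le3\theta$ for all $x$. Then

$$Q^{2i}(x,y)/\nu(y)=\langle Q^if_x,Q^if_y\rangle\le3\theta,$$

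and further steps preserve this bound. ∎

### (Proof of Theorem 1)

Part (a) is Lemma 1.

*Lower bound in (b).* Since $R(t)\ge1$, we may assume $\alpha>0$. Fix $0<\varepsilon<\alpha$, and put

$$M=\lceil t^{\alpha-\varepsilon}\rceil,\qquad\beta=(\alpha-\varepsilon/2)\log t.$$

By (A1) and Lemma 2, the expected time that $d$ spends at $z\in W$ before $T_M$ is $Me^{h\cdot z}t^{o(1)}$. By (A3), the expected number of steps before $T_M$ that start in $W$ and violate $\beta$-admissibility is at most $Me^{-\beta}t^{o(1)}$, which tends to zero.

Suppose that $T_M>t$, that no such step occurs, and that $d$ stays in $W$ up to time $t$. By Lemma 3(i), $d$ then spends all of the first $t$ time units in

$$\{z\in W:\ h\cdot z\le\beta/\alpha-\beta+C\}.$$

The expected time in this set before $T_M$ is at most $Me^{\beta/\alpha-\beta}t^{o(1)}\le t^{1-\varepsilon/2+o(1)}$. Markov's inequality and Lemma 1 give $\Pr[T_M>t]\to0$. Thus $R(t)\ge M$ with probability tending to one.

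*Upper bound in (b), and part (c).* We use a flow, as in Thomson's principle [12]. Inner products are now taken in $L^2(\pi)$. Fix $\delta>0$ and let $G$ be the set of $\delta$-good images in $\Omega_0$. Put

$$\zeta=1-1/t,\qquad f=\sum_{\tau\ge0}\zeta^\tau P^\tau\mathbf 1_G,\qquad I=\langle\mathbf 1_G,f\rangle=\|f\|^2/t+\zeta\,\mathcal E_P(f).$$

For every $\tau$ we have $\Pr[X(\tau)=y]\le\pi(y)$, because $\nu\le\pi$ and $\pi$ is invariant. Also $\zeta^\tau\ge1/4$ for $\tau\le t$. So, by Lemma 2,

$$\mathrm E\,R(t)\le4I+2(t+1)\nu(\Omega_0\setminus G)=4I+o(1). \tag{A10}$$

Take a path of steps $0=z_0,\dots,z_\ell$ with $\ell=O(\log t)$, and write $D_i=D(z_i,z_{i+1})$. Let $\mu_0$ be the restriction of $\nu$ to $G$. If $z_{i+1}=z_i+e_b-e_c$, obtain $\mu_{i+1}$ from $\mu_i$ by changing a uniformly chosen pixel of level $b$ to $c$. All these measures have mass at most one and are supported on $2\delta$-good images.

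We claim that

$$\mu_i(x)\le e^{-h\cdot z_i+3\delta i}\,\pi(x). \tag{A11}$$

This holds for $i=0$. If it holds for $i$, then for $y$ in the support of $\mu_{i+1}$,

$$\mu_{i+1}(y)=\sum_{s:\,y_s=c}\frac{\mu_i(y^{s,b})}{n_b(y)+1}\le e^{-h\cdot z_i+3\delta i}\,\pi(y)\,\frac{Nw_{bc}(y)}{n_b(y)+1}.$$

The last fraction is at most $e^{h_c-h_b+3\delta}$ for large $N$. This proves (A11).

The Cauchy–Schwarz inequality, (A11) and the lower bound in (A3) give

$$(\mu_if-\mu_{i+1}f)^2\le Ce^{\kappa D_i-h\cdot z_i+3\delta i}\,\mathcal E_P(f),\qquad(\mu_\ell f)^2\le e^{-h\cdot z_\ell+3\delta\ell}\|f\|^2 .$$

We have $I=\mu_0f$, $\mathcal E_P(f)\le2I$ and $\|f\|^2\le tI$. Telescoping yields

$$\sqrt I\le C\sum_{i<\ell}e^{(\kappa D_i-h\cdot z_i+3\delta i)/2}+\sqrt t\;e^{(-h\cdot z_\ell+3\delta\ell)/2}. \tag{A12}$$

If $\kappa>\kappa_c$, use the path of Lemma 3(ii) with $\beta=\alpha\log t$. Then $h\cdot z_\ell\ge(1-\alpha)\log t-C$. So (A12) gives $I\le t^{\alpha+C\delta+o(1)}$, with $C$ independent of $\delta$.

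If $\kappa\le\kappa_c$, choose $j<K$ with $F_j=\kappa_c$. The vector $Ku_{K,j}$ has integer coordinates, and $h\cdot u_{K,j}=\kappa_c$. Repeat the steps of a fixed path from $0$ to $Ku_{K,j}$ a total of $\lceil2\log t/(K\kappa_c)\rceil$ times. Then $h\cdot z_\ell\ge2\log t$, and during the $k$-th repetition

$$i\le Ck,\qquad\kappa D_i-h\cdot z_i\le C-kK(\kappa_c-\kappa).$$

So (A12) gives $I\le t^{C\delta+o(1)}$. If $\kappa<\kappa_c$ and $\delta$ is small, it gives $I=O(1)$.

Since $\delta$ is arbitrary, (A10) and Markov's inequality complete (b), and the first claim of (c) also follows. The only properties of $P$ used in the upper bound were reversibility and the lower bound in (A3). Both persist for smaller gains, which completes (c). ∎

### (Proof of Theorem 2)

Fix $\delta>0$, and let $i_0=\lceil CN\rceil$ be given by Lemma 4. Consider the event

$$E=\{T_{i_0}\le t,\ d(X(t))\in W\}.$$

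On $E$ we have $T_i\le t<T_{i+1}$ for some $i_0\le i\le t$. By Lemma 4 and (A1), for every $x\in\Omega_0$,

$$\Pr\nolimits_x[X(t)=y,\ E]\le3(t+1)e^{\delta N}\pi(y).$$

Here $\pi(y)=p_h(y)e^{h\cdot d(y)}/p_h(\Omega_0)$, and only $y$ with $d(y)\in W$ matter. By (1), the probability is therefore at most $e^{2\delta N}p_h(y)$ for large $N$. Every distribution has relative entropy at most $C_0N$ with respect to $p_h$. Convexity of relative entropy now gives

$$H\big(P^t(x,\cdot)\,\big|\,p_h\big)\le2\delta N+1+C_0N\Pr\nolimits_x[E^c].$$

By Lemma 1, parts (a) and (b) follow once we show $\Pr[T_{i_0}>t]\to0$ for the relevant starts.

**(a)** Theorem 1(b) and $t\ge N^{1/\alpha+\varepsilon}$ give $R(t)/N\to\infty$ in probability, as required.

**(b)** Let $z=d(x)\ne0$, and put

$$k=-\min_bz_b\ge1,\qquad z^*=\max_bz_b\ge1,\qquad \theta=e^{-\kappa(z^*+k-1)}.$$

Call a move from $b$ to $c$ *low* if $\min(v_b,v_c)\le1-k$. Other moves change neither $k$ nor the set of coordinates equal to $-k$. Call the move a *repair* if $z_b=-k$ and $z_c=z^*$. A repair is low, and it removes one element from that set.

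For large $N$, (A3) gives the following bounds at a single time step.

- Low moves have total probability at most $Ke^\Delta\theta$.
- Moves that raise $k$ have total probability at most $Ke^\Delta\theta e^{-\kappa}$.
- Repairs have total probability at least $\rho_{\min}e^{-\Delta}\theta/(2K)$, because $n_b(x)\ge m_b$ when $z_b<0$. Here $\rho_{\min}=\min_b\rho_b$.

Put $\omega=\rho_{\min}e^{-2\Delta}/(2K^2)$, which does not depend on $\kappa$. Given the past, the next low move is a repair with probability at least $\omega$. It raises $k$ with probability at most $e^{-\kappa}/\omega$. Its expected waiting time is at most $Ce^{\kappa Kk}$, since $z^*\le(K-1)k$.

Fewer than $K$ repairs in succession suffice to lower $k$. So the expected number of low moves until $k$ changes is at most $K\omega^{-K}$. Consequently $k$ changes by $\pm1$ after an expected time at most $Ce^{\kappa Kk}$, and the change is upward with probability at most

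$$\omega'=K\omega^{-K-1}e^{-\kappa}.$$

Choose $\kappa_0$ so that $2\omega'\le\min\{1/2,\ e^{-\kappa(1-1/(4K))}\}$ for all $\kappa\ge\kappa_0$. During an excursion from $\Omega_0$, the successive values of $k$ are dominated by a walk that starts at 1 and moves up with probability $\omega'$. Hence the expected number of changes is at most 2. The probability that $k$ exceeds

$$k^*=\Big\lceil\Big(1+\frac1{2K}\Big)\frac{\log N}\kappa\Big\rceil$$

is at most $(2\omega')^{k^*}=o(1/N)$.

An excursion stopped when $k$ exceeds $k^*$ has expected duration at most $Ce^{\kappa Kk^*}\le CN^{K+1/2}$. Since $i_0=O(N)$, a union bound and Markov's inequality give $\Pr_x[T_{i_0}>N^{K+2}]\to0$, uniformly in $x\in\Omega_0$.

**(c)** Here $h=(\kappa_c,-\kappa_c)$ and $d=(j,-j)$. The step from $j$ to $j\pm1$ has cost $|2j\pm1|$.

First let $\kappa>\kappa_c$. We may assume $\varepsilon<1$ and $t=\lfloor N^{1/\alpha-\varepsilon}\rfloor$. Put $M=\lceil N^{1-\alpha\varepsilon/2}\rceil$. By Theorem 1, with probability tending to one, $T_M>t$ and $d$ stays in $W$ up to time $t$. By (A1), (A3) and Lemma 2, the expected number of pixel changes made from $W$ before $T_M$ is at most

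$$M\,t^{o(1)}\sum_{j\in\mathbb Z}e^{2\kappa_cj-2\kappa|j|}=N^{1-\alpha\varepsilon/2+o(1)}.$$

Markov's inequality proves the claim in this case.

Now let $\kappa<\kappa_c$. For $j\ge j_0$, with $j_0$ a large constant, (A2) shows that $j$ moves up and down with probabilities

$$\frac{n_1(x)/N}{1+e^{\kappa(2j+1)}}\qquad\text{and}\qquad\frac{w_{12}(x)}{1+e^{\kappa(2j-1)}} .$$

With probability tending to one, the initial image is $\delta$-good. During the first $O(\log t)$ pixel changes it then remains $2\delta$-good, and $n/N=\rho+o(1)$.

For small $\delta$ and large $j_0$, the ratio of the upward to the downward probability is therefore as close as we wish to $e^{2(\kappa_c-\kappa)}>1$. For $j\le-j_0$, interchanging the two levels shows that this ratio is close to $e^{2(\kappa_c+\kappa)}$. For $|j|<j_0$ it is bounded below by a positive constant, by (A3).

So the successive values of $j$ dominate a fixed nearest-neighbor walk whose upward probability is positive everywhere and equals a constant greater than $1/2$ outside a finite set. Such a walk has positive speed. With probability tending to one, $d$ therefore leaves $W$ within $C\log t$ pixel changes. By Lemma 1, with probability tending to one, this has not happened by time $t$. Hence at most $C\log t=o(N)$ changes are made up to time $t$. ∎
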